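# THE EXACT MINIMAX MISE FOR IRREGULAR CONVOLUTIONS: KERNELS OF FINITE ORDER AND COMPACTLY SUPPORTED DENSITIES

Claude

*Autonomous unpublished manuscript*

A density with support in a known compact interval is to be estimated from a sample blurred by additive errors. The error law is known and has compact support or smooth tails. Its characteristic function is $O(|t|^{-\beta})$ and has this order in local mean square, but its zeros may be arranged in any way. For Sobolev balls of smoothness $r>\frac12$ we determine the minimax mean integrated squared error up to a factor $1+o(1)$, both globally and locally. One estimator attains it without knowledge of the ball. For piecewise polynomial kernels the normalized risk converges, and for the boxcar the limit is expressed through $\int F(1-F)$, where $F$ is the underlying distribution function. For convolution with these kernels, this replaces the rate bound of Hall, Ruymgaart, van Gaans & van Rooij (2001) by an exact constant.

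*AMS subject classifications:* 62G07, 62C20, 45E10, 42A75.

*Keywords and phrases:* deconvolution, irregular kernel, Pinsker constant, adaptive estimation, boxcar.

## 1 Introduction

Zeros of the characteristic function of the errors rule out deconvolution by division, but they need not slow down estimation. Hall, Ruymgaart, van Gaans & van Rooij (2001) observed that, on compactly supported inputs, convolution with a step function or a spline is undone by a finite sum of shifted derivatives. If the derivatives have order $J$ and the input has $r$ square integrable derivatives, their Theorem 5.1 bounds the mean integrated squared error (MISE) of a wavelet estimator, tuned to $r$, by $O(n^{-2r/(2r+2J+1)})$.

Later work has clarified when this rate is available. Hall & Meister (2007) and Meister (2008) found slower rates on classes of densities with unbounded support. Feuerverger, Kim & Sun (2008) recovered the usual rate for uniform errors under a moment condition, and Delaigle & Meister (2011) did so, adaptively, for densities with a finite left endpoint. Belomestny & Goldenshluger (2021) treat zeros lying on finitely many arithmetic progressions, and Goldenshluger & Kim (2021) give pointwise rates for heavy-tailed inputs. All these results leave the constant undetermined.

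Exact constants go back to Pinsker (1980) and, for directly observed densities, to Efromovich & Pinsker (1982); see also Efromovich (2008). They are known for inverse problems in diagonal form (Cavalier & Tsybakov (2002)) and for certain supersmooth convolutions without zeros (Butucea & Tsybakov (2008)). For the boxcar $\mathbf 1_{[0,1]}$, Groeneboom & Jongbloed (2003) and van Es (2011) study particular estimators whose pointwise variance is proportional to $F(1-F)$. If the input lives on $[0,1]$, the boxcar model is equivalent to current status censoring (see Groeneboom & Jongbloed (2025)), for which Efromovich (2021, 2022) has a sharp minimax theory. That is the closest earlier result known to us.

In this paper we find the exact asymptotic minimax MISE with no assumption on the pattern of the zeros. Let $X_1,\dots,X_n$ be i.i.d. with density

$$g=Kf:=\kappa*f, \tag{1.1}$$

where $\kappa$ is a known probability measure and $f$ vanishes outside a known interval $I=[0,L]$. Write $e_t(x)=e^{itx}$, $\tilde\kappa(t)=\int e_t\,d\kappa$, $\tilde f(t)=\int e_tf$ and $\langle t\rangle=1+|t|$. Two assumptions are in force throughout. First, for some $\beta\ge0$ and $c,C,\ell>0$,

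$$|\tilde\kappa(t)|\le C\langle t\rangle^{-\beta},\qquad \int_t^{t+\ell}|\tilde\kappa(s)|^2ds\ge c\langle t\rangle^{-2\beta},\qquad t\in\mathbb R. \tag{1.2}$$

Second, for some integer $m\ge\beta$ and some $y_0$, the measure $\kappa$ has a $C^m$ density $k$ on $\{|y|>y_0\}$ with

$$\sum_{i=0}^m\int_{|y|>y_0}\frac{k^{(i)}(y)^2}{k(y)}\,dy<\infty\qquad(0/0:=0). \tag{1.3}$$

Every compactly supported $\kappa$ satisfies (1.3). For real $r>\frac12$ and $Q>0$ put

$$|f|_r^2:=\frac1{2\pi}\int|t|^{2r}|\tilde f(t)|^2dt,\qquad D(f):=Q-|f|_r^2,\qquad b:=2\beta+1,\qquad \alpha:=\frac{2r}{2r+b}.$$

Let $\mathcal F$ be the class of densities that vanish outside $I$ and have $D(f)\ge0$.

Because $f$ lives on $I$, the operator $K$ has many exact inverses, and they differ in variance. The adjoint is $K^*a(x)=\int a(x+y)\kappa(dy)$. Any $a\in L^2(\mathbb R)$ with $K^*a=e_t$ on $I$ gives $\mathbf Ea(X_1)=\tilde f(t)$. For a bounded weight $w\ge0$ and $D\ge0$ define

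$$\sigma_w^2(t):=\inf\Big\{\int|a|^2w:\ a\in L^2(\mathbb R),\ K^*a=e_t\text{ a.e. on }I\Big\}, \tag{1.4}$$

$$\Gamma_n(w,D):=\inf_{T>0}\Big\{DT^{-2r}+\frac1{\pi n}\int_0^T\big(1-(t/T)^r\big)^2\sigma_w^2(t)\,dt\Big\}. \tag{1.5}$$

Our main result, Theorem 5.1, says that if $D(f)>0$ for some $f\in\mathcal F$, then

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbf E\|\hat f-f\|^2\sim\sup_{f\in\mathcal F}\Gamma_n\big(Kf,D(f)\big)\asymp n^{-\alpha}. \tag{1.6}$$

The same holds on convex neighbourhoods in $\mathcal F$, and a single estimator, depending only on $\kappa$ and $I$, attains all these values. Thus Pinsker's formula survives with two changes. The noise level $|\tilde\kappa|^{-2}$, which may have poles, is replaced by $\sigma_g^2$. The radius $Q$ is reduced by the part of it that the least favourable density itself uses.

Solving an adjoint equation is the method of Hall et al. (2001). Minimizing the norm of the solution is standard in semiparametric theory (van der Vaart (1991)), and van Es (2011) combines two boxcar inverses with estimated weights. The new work lies in showing that the bounds (1.4), computed one frequency at a time, can be imposed simultaneously, although $g$ may vanish at the edge of its support.

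Section 2 lists kernels to which the theory applies. In Section 3 we show that (1.4) is determined by frequencies near $t$. Section 4 contains the lower bound. In Section 5 we construct the estimator, prove (1.6), and evaluate the constant.

## 2 Examples

In the following examples,

$$t^\beta\tilde\kappa(t)-p(t)\to0\quad\text{as }t\to+\infty, \tag{2.1}$$

where $p\not\equiv0$ is almost periodic, that is, a uniform limit of finite sums $\sum_j\gamma_je^{is_jt}$. The averages of $|p|^2$ over $[t,t+\ell]$ converge to a positive number as $\ell\to\infty$, uniformly in $t$. Since $|\tilde\kappa|$ is even, (2.1) implies (1.2) for large $\ell$. Condition (2.1) will be used only to evaluate the constant.

**Example 2.1** Let $\kappa$ have a compactly supported, piecewise polynomial density with finitely many knots $s_j$. Let $\beta-1$ be the lowest order of a derivative that jumps. Integration by parts gives (2.1) with $p(t)=\sum_j\gamma_je^{is_jt}$, where $|\gamma_j|$ is the size of the jump at $s_j$. This covers all probability kernels in Section 4 of Hall et al. (2001), with $\beta$ equal to the order of their inverse. It also covers the Epanechnikov kernel, whose transform vanishes at the nonzero roots of $\tan t=t$.

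**Example 2.2** The beta law with parameters $\beta_1,\beta_2>0$ satisfies (2.1) with $\beta=\min(\beta_1,\beta_2)$, by the usual endpoint expansion of a Fourier integral. Every discrete law with bounded support satisfies (2.1) with $\beta=0$.

**Example 2.3** The gamma and Laplace laws satisfy (2.1), and so do their convolutions with the laws above. In these cases $|k^{(i)}|\le Ck$ outside a compact set, which gives (1.3).

## 3 Exact inverses of smallest variance

From now on $c$ and $C$ are generic positive constants, independent of $n$, $t$ and $T$. Elements of $L^2(I)$ are extended by zero. Besides the $L^2$ norm $\|\cdot\|$ we use

$$\|u\|_{(s)}^2:=\frac1{2\pi}\int\langle t\rangle^{2s}|\tilde u(t)|^2dt,\qquad \|u\|_w^2:=\int\frac{|Ku|^2}{w}.$$

The first is the norm of the Sobolev space $H^s$. The second, for $w=g$, is the Fisher information in the direction $u$. A weight is called *proper* if it is bounded and bounded away from zero. We fix $\chi_0\in C_c^\infty(\mathbb R)$ with $\chi_0=1$ on $I$.

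We need the theorem of Logvinenko & Sereda (1974); see also Kovrijkine (2001). Suppose a measurable set $S$ meets every interval of length $\ell$ in measure at least $c$. Then for every $A$ there is a $C$ such that $\int|\Phi|^2\le C\int_S|\Phi|^2$ for all $\Phi\in L^2(\mathbb R)$ with Fourier transform supported in $[-A,A]$.

By the two halves of (1.2), $S=\{t:|\tilde\kappa(t)|\ge c\langle t\rangle^{-\beta}\}$ is such a set when $c$ is small. Take $0\ne\psi\in C_c^\infty$ and $W=\langle\cdot\rangle^{-\beta}*|\tilde\psi|^2$. Then $W\asymp\langle\cdot\rangle^{-\beta}$, and the Fourier transform of $W$ has compact support. The choice $\Phi=W\tilde u$ gives

$$\|u\|_{(-\beta)}\le C\|Ku\|,\qquad u\in L^2(I). \tag{3.1}$$

Let $w$ be proper and $h\in H^\beta$. By (3.1), the functional $Ku\mapsto\langle u,h\rangle$ is bounded on $KL^2(I)\subset L^2(1/w)$. By the Riesz theorem, the equation $K^*a=h$ on $I$ has a unique solution $a=\mathcal A_wh$ minimizing $\int|a|^2w$. It is linear in $h$, and

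$$\int|\mathcal A_wh|^2w=\sup_{u\in L^2(I)}\big\{2\operatorname{Re}\langle u,h\rangle-\|u\|_w^2\big\}\le C\|w\|_\infty\|h\|_{(\beta)}^2. \tag{3.2}$$

In particular, $a_t^w:=\mathcal A_w(\chi_0e_t)$ attains (1.4). It is continuous in $t$ as an element of $L^2$, so we may take a jointly measurable version.

For a linear space $E\subset L^2(I)$ and any bounded $w\ge0$, let $\sigma_{w,E}^2(t)$ be the supremum of $2\operatorname{Re}\langle u,e_t\rangle-\|u\|_w^2$ over the complex span of $E$. For every $a$ in (1.4) we have $\langle u,e_t\rangle=\langle Ku,a\rangle$. The Cauchy–Schwarz inequality therefore gives $\sigma^2_{w,E}\le\sigma_w^2$.

If $\phi=\int\phi^\#(s)e_s\,ds$ is a Schwartz function, then

$$e_{-t}K^*(e_t\phi)=\int\tilde\kappa(t+s)\phi^\#(s)e_s\,ds,\qquad \langle t\rangle^\beta|\tilde\kappa(t+s)|\le C\langle s\rangle^\beta. \tag{3.3}$$

The same formula holds for $K$, with $\tilde\kappa$ conjugated. Hence $\|K(e_t\phi)\|=O(\langle t\rangle^{-\beta})$. Taking $E$ to be spanned by $e_t\phi$, with $\phi\in C_c^\infty(0,L)$ and $\int\phi=1$, and using (3.2) for the upper bound, we obtain

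$$c\,(\inf w)\langle t\rangle^{2\beta}\le\sigma_w^2(t)\le C\,(\sup w)\langle t\rangle^{2\beta}. \tag{3.4}$$

We next show that for proper $w$ and large $t$ almost nothing is lost by restricting $u$ to

$$E(t):=\operatorname{span}\{e_\lambda\mathbf 1_I:\ \lambda\in(2\pi/L)\mathbb Z,\ |\lambda-t|\le\sqrt t\}.$$

The argument follows the idea of limit operators (see Rabinovich, Roch & Silbermann (2004)).

*Existence of limits.* Let $\psi_R=\psi(\cdot/R)$, where $\psi\in C_c^\infty$ equals 1 on $[-1,1]$ and $R>y_0$. The transform of $\psi_R\kappa$ is $(2\pi)^{-1}\tilde\psi_R*\tilde\kappa$, and its derivative is $O(\langle t\rangle^{-\beta})$ for fixed $R$. By (1.3) and the Cauchy–Schwarz inequality, the $k^{(i)}$ are integrable at infinity. So the transform of $(1-\psi_R)\kappa$ is bounded by $\varrho_R|t|^{-m}$, where $\varrho_R\to0$ as $R\to\infty$. It follows that the functions $s\mapsto t^\beta\tilde\kappa(t+s)$, for $t$ large, are bounded and equicontinuous on each compact set. Every sequence $t\to\infty$ thus has a subsequence along which

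$$t^\beta\tilde\kappa(t+s)\to p(s),\qquad s\in\mathbb R, \tag{3.5}$$

for some bounded function $p$. Let $M_p$ be the Fourier multiplier on $L^2(\mathbb R)$ that acts on $e_s$ by the factor $\overline{p(s)}$, and put

$$q_w[p]:=\sup_{\phi\in L^2(I)}\Big\{2\operatorname{Re}\int\phi-\int\frac{|M_p\phi|^2}{w}\Big\}.$$

Along the subsequence, (3.3) and dominated convergence give, for Schwartz functions $\phi$,

$$t^\beta e_{-t}K(e_t\phi)\to M_p\phi,\qquad t^\beta e_{-t}K^*(e_t\phi)\to M_p^*\phi\qquad\text{in }H^\beta. \tag{3.6}$$

*A bound from below.* Let $\phi\in C_c^\infty(0,L)$ and $u=t^{2\beta}e_t\phi$. The Fourier coefficient of $u$ on $I$ at frequency $\lambda$ is $O(t^{2\beta}\langle\lambda-t\rangle^{-j})$ for every $j$. So the projection $u_1$ of $u$ on $E(t)$ satisfies $\|u-u_1\|\to0$. By (3.6),

$$t^{-2\beta}\big\{2\operatorname{Re}\langle u_1,e_t\rangle-\|u_1\|_w^2\big\}\to2\operatorname{Re}\int\phi-\int|M_p\phi|^2/w.$$

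Such $\phi$ are dense in $L^2(I)$, and hence $\liminf t^{-2\beta}\sigma^2_{w,E(t)}(t)\ge q_w[p]$. In particular, $q_w[p]$ is finite by (3.4).

*A bound from above.* Since $q_w[p]<\infty$, the Riesz theorem gives $a_0\in L^2$ with $M_p^*a_0=1$ on $I$ and $\int|a_0|^2w=q_w[p]$. Given $\rho>0$, take a Schwartz function $a_1$ with $\|a_1-a_0\|\le\rho$. Then take $\chi\in C_c^\infty$, equal to 1 on $I$, such that $h:=\chi(1-M_p^*a_1)$ has $\|h\|\le C\rho$. By (3.6),

$$h_t:=\chi\big(1-t^\beta e_{-t}K^*(e_ta_1)\big)\to h\quad\text{in }H^\beta.$$

The inequality $\langle t+s\rangle\le\langle t\rangle\langle s\rangle$ and dominated convergence give $t^{-\beta}\|e_th_t\|_{(\beta)}\to\|h\|$. The function $t^\beta e_ta_1+\mathcal A_w(e_th_t)$ is admissible in (1.4). By (3.2), therefore, $\limsup t^{-\beta}\sigma_w(t)\le q_w[p]^{1/2}+C\rho$, with $C$ independent of $\rho$. Together the two bounds prove the following.

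**Lemma 3.1** *Let $w$ be proper. Along any sequence satisfying (3.5), $t^{-2\beta}\sigma_w^2(t)\to q_w[p]$. Moreover, as $t\to\infty$ without restriction,*

$$\sigma_w^2(t)-\sigma_{w,E(t)}^2(t)=o(t^{2\beta}).$$

## 4 A lower bound for the MISE

Let $\mathcal O$ be an open convex subset of real $L^2(\mathbb R)$ that contains some $f\in\mathcal F$ with $D(f)>0$. Put

$$\mathcal U:=\mathcal F\cap\mathcal O,\qquad R_n(\mathcal U):=\inf_{\hat f}\sup_{f\in\mathcal U}\mathbf E\|\hat f-f\|^2,$$

the infimum being over all $L^2$-valued estimators.

For $0<\gamma<\min(1,r-\frac12)$, the integral $\int\langle t\rangle^\gamma|\tilde f|$ is bounded on $\mathcal F$. So the members of $\mathcal F$ and of $K\mathcal F$ are uniformly bounded and uniformly Hölder continuous. By Fatou's lemma $D$ is upper semicontinuous, and $\mathcal F$ is compact in the supremum norm.

Let $d(x)=\min(x,L-x)$. Call $f\in\mathcal F$ *inner* if $D(f)>0$ and $f\ge c\,d^{\lceil r\rceil}$ on $I$ for some $c>0$. The set $\mathcal U$ contains an inner density: mix in a small amount of the density proportional to $(x(L-x))^{\lceil r\rceil}\mathbf 1_I$. In this section $f\in\mathcal U$ is a fixed inner density, $g=Kf$ and $D=D(f)$.

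The weight $g$ is not proper, so we first compare it with $g+\epsilon$. Let $\chi\in C_c^\infty(0,L)$, let $\zeta$ be smooth, and put $v=\chi\zeta^{(m)}$. For $|y|>y_0+L$ we have $\int_{\operatorname{supp}\chi}k(y-x)\,dx\le Cg(y)$. After $m$ integrations by parts, the Cauchy–Schwarz inequality gives

$$|Kv(y)|^2\le Cg(y)\int_I|\zeta(x)|^2\sum_{i=0}^m\frac{k^{(i)}(y-x)^2}{k(y-x)}\,dx.$$

Given $\delta>0$, condition (1.3) yields an $R$, independent of $\zeta$, with $\int_{|y|>R}|Kv|^2/g\le\delta\int_I|\zeta|^2$. The function $Kv$ vanishes outside the closed set $\operatorname{supp}\chi+\operatorname{supp}\kappa$. On this set $g$ is continuous and positive, and so it is bounded away from zero on the part within $[-R,R]$. Hence there is an $\epsilon\in(0,1]$ such that, for all smooth $\zeta$,

$$\|\chi\zeta^{(m)}\|_g^2\le(1+\delta)\|\chi\zeta^{(m)}\|_{g+\epsilon}^2+\delta\int_I|\zeta|^2. \tag{4.1}$$

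Take $\zeta=(it)^{-m}e_t$ and $\int\chi=1$. Then $\|\chi e_t\|_g\le Ct^{-\beta}$ for $t\ge1$, and consequently

$$\sigma_g^2(t)\asymp t^{2\beta},\qquad t\ge1. \tag{4.2}$$

So $\Gamma_n(g,D)\asymp n^{-\alpha}$, and the infimum in (1.5) is attained at some $T\asymp n^{1/(2r+b)}$.

We now look for admissible perturbations of $f$ that carry nearly all the variance in a frequency band. Fix $0<\omega<\omega'\le1$, and let $B=(\omega T,\omega'T]$ with $T$ large. Let $Z_B$ consist of the functions $u=z\mathbf 1_I$, where $z$ is a real trigonometric polynomial of period $L$ with frequencies in $B\cup(-B)$.

For such $u$ we have $\int u=0$ and $\|z\|_\infty\le CT^{1/2}\|u\|$. Also $\|\chi_0z\|_{(s)}\le CT^s\|u\|$: for integer $s\ge0$ this follows from the formulas of Leibniz and Parseval, and for other $s\ge0$ from Hölder's inequality. Since $\|u\|^2=\langle u,\chi_0z\rangle$, (3.1) implies

$$\|u\|\le CT^\beta\|u\|_{g+\epsilon},\qquad u\in Z_B,\quad 0\le\epsilon\le1, \tag{4.3}$$

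with $C$ independent of $\epsilon$.

Let $0<\delta<\min(1,L/2)$ and $N=\lceil6\delta T\rceil$. Define

$$E:=\{z\mathbf 1_I\in Z_B:\ z(0)=z'(0)=\dots=z^{(N-1)}(0)=0\}.$$

Its codimension in $Z_B$ is at most $N$, and its elements belong to $C^{N-1}(\mathbb R)$. Parseval's formula at an integer order between $r$ and $N-1$, followed by Hölder's inequality, gives $|u|_r\le(\omega'T)^r\|u\|$ on $E$. Taylor's formula at $0$ and at $L$, with Bernstein's inequality $\|z^{(N)}\|_\infty\le T^N\|z\|_\infty$, gives

$$|z|\le\|z\|_\infty\frac{(Td)^N}{N!}\le\|z\|_\infty\Big(\frac d{2\delta}\Big)^N\quad\text{on }I.$$

As $f$ is inner, it follows for $u\in E$ that

$$|u|\le C_\delta T^{1/2}\|u\|f\ \text{ on }I,\qquad |u|\le C_\delta T^{1/2}2^{-N}\|u\|f\ \text{ on }\{0\le d\le\delta\}. \tag{4.4}$$

Choose $\chi\in C_c^\infty(0,L)$ with $0\le\chi\le1$ and $\chi=1$ on $\{d\ge\delta\}$. Then choose $\epsilon$ as in (4.1), and put $w=g+\epsilon$. The inequality $|v|\le\lambda f$ implies $\|v\|_g\le\lambda$. So (4.3) and (4.4) give, uniformly in $u\in E$,

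$$\|u-\chi u\|_w\le\|u-\chi u\|_g=o(1)\|u\|_w .$$

Apply (4.1) to the periodic $\zeta$ of mean zero with $\zeta^{(m)}=z$. By (4.3), it has $\int_I\zeta^2\le(\omega T)^{-2m}\|u\|^2\le C\|u\|_w^2$. For large $T$ we obtain

$$\|u\|_g^2\le(1+C\delta)\|u\|_w^2,\qquad u\in E, \tag{4.5}$$

where $C$ depends on neither $\delta$ nor $\epsilon$.

If $(u_i)$ is a real basis of $E$ that is orthonormal for $\|\cdot\|_w$, then

$$\sigma^2_{w,E}(t)=\sum_i|\tilde u_i(t)|^2,\qquad \frac1\pi\int_B|\tilde u_i|^2\le\|u_i\|^2. \tag{4.6}$$

The same holds with $g$ in place of $w$, and with $Z_B$ in place of $E$. Completing the basis to one of $Z_B$ adds at most $N$ vectors, each with $\|u_i\|^2\le CT^{2\beta}$ by (4.3). Furthermore, $E(t)$ lies in the complex span of $Z_B$ for all $t\in B$ farther than $\sqrt T$ from the endpoints. Lemma 3.1 and (3.4) now give

$$\int_B\sigma_{w,E}^2\ge\int_B\sigma_{w,Z_B}^2-CNT^{2\beta}\ge\int_B\sigma_w^2-C\delta T^b-o(T^b).$$

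Again $C$ is independent of $\delta$ and $\epsilon$. By (4.5), $\sigma_{g,E}^2\ge(1+C\delta)^{-1}\sigma^2_{w,E}$. Taking $\delta$ small, we have proved the next lemma.

**Lemma 4.1** *Let $f$ be inner, $0<\omega<\omega'\le1$ and $\rho>0$. There are $\epsilon\in(0,1]$ and $C$ such that for every large $T$, with $B=(\omega T,\omega'T]$, some subspace $E\subset Z_B$ satisfies*

$$\int_B\sigma_g^2\ \ge\ \int_B\sigma_{g,E}^2\ \ge\ \int_B\sigma_{g+\epsilon}^2-\rho T^b \tag{4.7}$$

*and, for all $u\in E$,*

$$|u|\le CT^{1/2}\|u\|f,\qquad |u|_r\le(\omega'T)^r\|u\|,\qquad\|u\|\le CT^\beta\|u\|_g. \tag{4.8}$$

On these spaces we place a prior of Pinsker's type. Write $x(t)=(t/T)^r$, and choose $T=T_n$ so that

$$\frac{T^{2r}}{\pi n}\int_0^Tx(1-x)\sigma_g^2\,dt=D.$$

By (4.2) this is possible, and $T^{-2r}\asymp T^b/n\asymp n^{-\alpha}$. Substitution in (1.5) gives $\Gamma_n(g,D)\le(\pi n)^{-1}\int_0^T(1-x)\sigma_g^2\,dt$. For an integer $\nu$ and $2\le j\le\nu-1$ put

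$$B_j=\Big(\frac{(j-1)T}\nu,\frac{jT}\nu\Big],\qquad x_j=(j/\nu)^r,\qquad S_j=\frac1{\pi n}\int_{B_j}\sigma_g^2 .$$

Let $0<\rho<1$. Since $\sigma_g^2\le CT^{2\beta}$ on $[0,T]$, we can fix $\nu$ so large that, for all large $n$,

$$T^{2r}\sum_jx_j(1-x_j)S_j\le(1+\rho)D,\qquad\sum_j(1-x_j)S_j\ge(1-\rho)\Gamma_n(g,D). \tag{4.9}$$

We have $nS_j\ge cT^b$. So Lemma 4.1 provides spaces $E_j\subset Z_{B_j}$ that satisfy (4.8) and $(\pi n)^{-1}\int_{B_j}\sigma^2_{g,E_j}\ge(1-\rho)S_j$. They are mutually orthogonal in $L^2$. Choose an $L^2$-orthonormal basis $(u_{ji})_i$ of $E_j$ that is also orthogonal for $\|\cdot\|_g$. By (4.6), $\sum_i(n\|u_{ji}\|_g^2)^{-1}\ge(1-\rho)S_j$. Hence there are numbers $v_{ji}$ with

$$0<v_{ji}\le\frac1{n\|u_{ji}\|_g^2}\le\frac{CT^{2\beta}}n,\qquad\sum_iv_{ji}=(1-\rho)S_j .$$

Let the $\xi_{ji}$ be i.i.d. with a smooth, compactly supported density of mean 0, variance 1 and Fisher information at most $1+\rho$. A smoothly truncated and rescaled normal density will do. Set

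$$\theta_{ji}=\big(v_{ji}(1-x_j)/x_j\big)^{1/2}\xi_{ji},\qquad u_\theta=\sum_{j,i}\theta_{ji}u_{ji},\qquad f_\theta=f+u_\theta .$$

*The prior concentrates on $\mathcal U$.* For every $\theta$ in the support of the prior, $\|u_\theta\|\le CT^{-r}$. By (4.8), $|u_\theta|_r\le C$ and $|u_\theta|\le CT^{1/2-r}f$. As $r>\frac12$, for large $n$ each $f_\theta$ is a density in $\mathcal O$, and $Kf_\theta=(1+o(1))g$ uniformly.

The cross term in $|f+u_\theta|_r^2$ tends to zero uniformly in $\theta$. Indeed, frequencies $|t|\le t_0$ contribute $O(t_0^{2r}T^{-r})$, and the others contribute at most $C(\int_{|t|>t_0}|t|^{2r}|\tilde f|^2)^{1/2}$. By (4.8) and (4.9), $\mathbf E|u_\theta|_r^2\le(1-\rho^2)D$. Finally, $|u_\theta|_r^2$ is a quadratic form in the $O(T)$ bounded, independent, centred variables $\xi_{ji}$. Its matrix has operator norm $O(T^{2r+2\beta}/n)=O(1/T)$, so its variance is $O(1/T)$. Therefore $\mathbf P(f_\theta\notin\mathcal U)\to0$.

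*The Bayes risk.* Any estimator may be projected on a ball of radius $CT^{-r}$ around $f$ that contains all $f_\theta$. This does not increase the loss at any $f_\theta$, and it makes that loss $O(n^{-\alpha})$. So $R_n(\mathcal U)$ is at least the Bayes risk minus $o(n^{-\alpha})$.

The van Trees inequality (Gill & Levit (1995)) bounds the Bayes quadratic risk for a real parameter from below by $1/(\mathcal I_1+\mathcal I_0)$. Here $\mathcal I_1$ is the mean Fisher information of the data and $\mathcal I_0$ is that of the prior. We apply it to each $\theta_{ji}$, given the other coordinates. The model is regular, since $Kf_\theta/g$ is affine in $\theta$ and uniformly close to 1. For large $n$,

$$\mathcal I_1\le\frac{1+\rho}{v_{ji}},\qquad\mathcal I_0\le\frac{(1+\rho)x_j}{(1-x_j)v_{ji}}.$$

By Bessel's inequality and (4.9), the Bayes risk is at least

$$\sum_{j,i}\frac{(1-x_j)v_{ji}}{1+\rho}\ge\frac{(1-\rho)^2}{1+\rho}\,\Gamma_n(g,D).$$

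Lemma 4.1 has one more consequence. Take $\omega'=1$, take $\omega$ and $\rho$ small, and use (3.4) on $[0,\omega T]$. This shows that $\limsup_{T\to\infty}T^{-b}\int_0^T(\sigma^2_{g+\epsilon}-\sigma_g^2)$ tends to zero as $\epsilon\downarrow0$. We use this at the $T$ that attains $\Gamma_n(g,D)$ to get the last assertion below.

**Theorem 4.1** *Let $f\in\mathcal U$ be inner, $g=Kf$ and $D=D(f)$. Then*

$$R_n(\mathcal U)\ge(1-o(1))\,\Gamma_n(g,D)\asymp n^{-\alpha}.$$

*For every $\rho>0$ there is an $\epsilon>0$ such that $\Gamma_n(g+\epsilon,D)\le(1+\rho)\Gamma_n(g,D)$ for all large $n$.*

## 5 Estimation and MISE with an inverse chosen from the data

A vanishing fraction of the sample will be used to select the inverse and the amount of shrinkage. Blockwise shrinkage is due to Efromovich and Pinsker (see Efromovich (1985)). Taking a median over groups to obtain small error probabilities goes back to Nemirovsky & Yudin (1983).

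Let $n$ be large, and put

$$\eta=1/\log n,\qquad n_0=\lfloor n\eta^2\rfloor,\qquad\Delta=\eta^{-11},\qquad A_j=[j\Delta,(j+1)\Delta),\quad0\le j\le n.$$

Let $\nu_n$ be the least odd integer exceeding $40\log n$. Set aside $2\nu_n+1$ groups of $n_0$ observations. There remain $n'\sim n$ observations.

*The inverse.* Let $\hat w$ be $\eta$ plus the histogram of the first group, with bin width $n^{-1/3}$. This is a proper weight with countably many possible values. Put

$$\hat S_j=\frac1{\pi n}\int_{A_j}\sigma^2_{\hat w}(t)\,dt .$$

*The shrinkage.* Regard complex $L^2(A_j,dt/\pi)$ as a real Hilbert space. With the constant weight 1, the random element $t\mapsto a^1_t(X_i)$ of this space has mean $\tilde f$. The squared norm of the mean is $\mu_j:=\pi^{-1}\int_{A_j}|\tilde f|^2$. Arrange the other $2\nu_n$ groups in pairs. For each pair, take the inner product of the two group averages of this random element. Let $\hat\mu_j$ be the median of the $\nu_n$ inner products. Put $\lambda_0=1$ and, for $j\ge1$,

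$$\lambda_j=\frac{\hat\mu_j}{\hat\mu_j+\hat S_j}\quad\text{if }\hat\mu_j>\eta\hat S_j,\qquad\lambda_j=0\quad\text{otherwise}.$$

*The estimator.* Let $\Pi$ be the projection of $\mathbb C$ on the closed unit disc. Define the real function $\hat f_n$ by its Fourier transform on $[0,\infty)$, which is

$$\Pi\Big(\frac{\lambda_j}{n'}{\sum_i}'a_t^{\hat w}(X_i)\Big),\qquad t\in A_j,\quad0\le j\le n, \tag{5.1}$$

and is zero for $t\ge(n+1)\Delta$. The sum runs over the remaining $n'$ observations. The construction uses only $\kappa$ and $I$.

We first show that the preliminary estimates are accurate, uniformly over $\mathcal F$. The empirical distribution function of $n_0$ observations deviates from the true one by more than $y$ in supremum norm with probability at most $2e^{-2n_0y^2}$ (Massart (1990)). Take $y=\eta n^{-1/3}/4$ and use the Hölder continuity of $g$. With probability $1-o(n^{-4})$,

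$$g\le\hat w\le g+2\eta. \tag{5.2}$$

Let $1\le j\le n$ and $\Lambda=(j\Delta)^{2\beta}$. For $h\in L^2(A_j)$, the linearity of $\mathcal A_1$ and (3.2) give

$$\Big\|\int_{A_j}h(t)a_t^1\,dt\Big\|^2\le C\Big\|\chi_0\int_{A_j}h(t)e_t\,dt\Big\|_{(\beta)}^2\le C\Lambda\int_{A_j}|h|^2.$$

Since $g$ is bounded, the covariance operator of our random element has norm at most $C\Lambda$. By (3.4) its trace is at most $C\Lambda\Delta$, and $\hat S_j\ge c\eta\Lambda\Delta/n$. Each inner product thus has mean $\mu_j$ and variance at most

$$C\Big(\frac{\mu_j\Lambda}{n_0}+\frac{\Lambda^2\Delta}{n_0^2}\Big)\le C\big(\eta^8\mu_j\hat S_j+\eta^5\hat S_j^2\big)\le C\eta^3(\mu_j+\eta\hat S_j)^2.$$

Condition on the first group. By Chebyshev's inequality, each inner product misses $\mu_j$ by more than $\eta(\mu_j+\eta\hat S_j)$ with probability at most $C\eta\le\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-\nu_n/8}\le n^{-5}$. Outside an event of probability $O(n^{-4})$ we therefore have both (5.2) and

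$$|\hat\mu_j-\mu_j|\le\eta(\mu_j+\eta\hat S_j),\qquad1\le j\le n. \tag{5.3}$$

Because of $\Pi$ the loss is always $O(n\Delta)$, so the exceptional event contributes $o(1/n)$ to the MISE.

Assume (5.3), and put $\tau=(1+\eta)/(1-\eta)$. If $\hat\mu_j>\eta\hat S_j$, then $\tau^{-1}\le\hat\mu_j/\mu_j\le\tau$, and $\lambda_j$ minimizes $(1-l)^2\hat\mu_j+l^2\hat S_j$ over $l$. Otherwise $\mu_j\le\tau\eta\hat S_j$, so that $\mu_j\le(1+\tau\eta)\mu_j\hat S_j/(\mu_j+\hat S_j)$. In both cases

$$(1-\lambda_j)^2\mu_j+\lambda_j^2\hat S_j\le\tau^2\min_l\big\{(1-l)^2\mu_j+l^2\hat S_j\big\}. \tag{5.4}$$

Given the preliminary groups, $a_t^{\hat w}(X_i)$ is unbiased for $\tilde f(t)$. Under (5.2) its variance is at most $\sigma^2_{\hat w}(t)$. The projection $\Pi$ does not increase the error, as $|\tilde f|\le1$. So the conditional contribution of $\pm A_j$ to the MISE is at most $n/n'$ times the left side of (5.4). The contribution of $\pm A_0$ is $O(\Delta^b/n)=o(n^{-\alpha})$.

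Now let the true density be $f_n\in\mathcal F$, and suppose that $f_n\to f$ uniformly, possibly along a subsequence. Write $g=Kf$ and $D=D(f)$, and fix $\epsilon>0$. For large $n$, (5.2) implies $\hat w\le g+\epsilon$. Let $T\asymp n^{1/(2r+b)}$ attain $\Gamma_n(g+\epsilon,D+\epsilon)$, and use $l=(1-(j\Delta/T)^r)_+$ in (5.4). Uniformly in $j$ and $t\in A_j$,

$$(1-l)^2\le(t/T)^{2r},\qquad l^2\le\big(1-(t/T)^r\big)_+^2+o(1)\mathbf 1_{\{t\le T+\Delta\}}.$$

The frequencies beyond $(n+1)\Delta$ exceed $T$. The MISE is therefore at most

$$(1+o(1))\Big\{\frac{T^{-2r}}\pi\int_\Delta^\infty t^{2r}|\tilde f_n|^2dt+\frac1{\pi n}\int_0^T\big(1-(t/T)^r\big)^2\sigma^2_{g+\epsilon}\,dt\Big\}+o(n^{-\alpha}).$$

Since $\Delta\to\infty$, Fatou's lemma gives $\liminf\pi^{-1}\int_0^\Delta t^{2r}|\tilde f_n|^2\ge|f|_r^2$. Hence both $\pi^{-1}\int_\Delta^\infty t^{2r}|\tilde f_n|^2$ and $D(f_n)$ are eventually at most $D+\epsilon$. As $\Gamma_n$ is increasing in both arguments,

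$$\max\big\{\mathbf E\|\hat f_n-f_n\|^2,\ \Gamma_n(Kf_n,D(f_n))\big\}\le(1+o(1))\,\Gamma_n(g+\epsilon,D+\epsilon). \tag{5.5}$$

It remains to match this with Theorem 4.1. Let $R_n^*$ and $\Gamma_n^*$ be the suprema over $\mathcal U$ of the two quantities on the left of (5.5). Choose $f_n\in\mathcal U$ for which that left side is asymptotic to $\max\{R_n^*,\Gamma_n^*\}$. Every subsequence has a further one along which $f_n$ converges uniformly to some $f\in\mathcal F\cap\overline{\mathcal O}$.

Let $f_0\in\mathcal U$ be inner, let $0<\rho<1$, and put $f^\rho=(1-\rho)f+\rho f_0$. Since $\mathcal O$ is open and convex, $f^\rho$ is an inner member of $\mathcal U$. It satisfies $Kf^\rho\ge(1-\rho)g$ and $D(f^\rho)\ge(1-\rho)D+\rho D(f_0)$. Note also that $\Gamma_n(sw,sD)=s\Gamma_n(w,D)$ for $s>0$. For small $\epsilon$, (5.5) and Theorem 4.1 now give, along the subsequence,

$$\begin{aligned}
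\max\{R_n^*,\Gamma_n^*\}&\le\frac{1+o(1)}{1-\rho}\,\Gamma_n\big(Kf^\rho+\epsilon,D(f^\rho)\big)\\
&\le\frac{1+\rho+o(1)}{1-\rho}\,\Gamma_n\big(Kf^\rho,D(f^\rho)\big)\le\frac{1+\rho+o(1)}{1-\rho}\min\{R_n(\mathcal U),\Gamma_n^*\}.
\end{aligned}\tag{5.6}$$

Here $\rho$ is arbitrary, and $R_n(\mathcal U)\le R_n^*$. This proves the main result.

**Theorem 5.1** *Let $\kappa$ satisfy (1.2) and (1.3), and let $\hat f_n$ be given by (5.1). Let $r>\frac12$ and $Q>0$. Let $\mathcal U=\mathcal F\cap\mathcal O$, where $\mathcal O\subset L^2(\mathbb R)$ is open and convex and contains some $f\in\mathcal F$ with $|f|_r^2<Q$. Then, as $n\to\infty$,*

$$R_n(\mathcal U)\ \sim\ \sup_{f\in\mathcal U}\mathbf E\|\hat f_n-f\|^2\ \sim\ \sup_{f\in\mathcal U}\Gamma_n\big(Kf,\,Q-|f|_r^2\big)\ \asymp\ n^{-2r/(2r+2\beta+1)}. \tag{5.7}$$

We next evaluate (5.7) under (2.1). For proper $w$, consider the operator

$$G_w:=\mathbf 1_IM_p^*\,w^{-1}M_p\quad\text{on }L^2(I).$$

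The Logvinenko–Sereda theorem gives $\|M_pu\|\ge c\|u\|$ on $L^2(I)$, so $G_w$ is invertible. Since $M_{p(t+\cdot)}=e_{-t}M_pe_t$, the same $c$ serves for all translates of $p$ and their uniform limits. On this set of functions $q_w[\cdot]$ is therefore Lipschitz in the supremum norm. It follows that

$$t\mapsto q_w[p(t+\cdot)]=\langle G_w^{-1}e_t,e_t\rangle_{L^2(I)}$$

is almost periodic and has a mean value. We define

$$V(w):=\lim_{T\to\infty}\frac1T\int_0^T\langle G_w^{-1}e_t,e_t\rangle_{L^2(I)}\,dt,\qquad V(g):=\lim_{\epsilon\downarrow0}V(g+\epsilon). \tag{5.8}$$

The functional $V$ is increasing and positively homogeneous.

Every sequence of translates of $p$ has a uniformly convergent subsequence. By (2.1) and Lemma 3.1, then, $\sigma_w^2(t)=t^{2\beta}(q_w[p(t+\cdot)]+o(1))$. Hence, as $T\to\infty$,

$$\int_0^T\big(1-(t/T)^r\big)^2\sigma_w^2(t)\,dt\sim\frac{2r^2\,V(w)\,T^b}{b(b+r)(b+2r)}.$$

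For $D>0$, minimizing over $T$ gives $n^\alpha\Gamma_n(w,D)\to P_{r,\beta}D^{1-\alpha}V(w)^\alpha$, where

$$P_{r,\beta}:=\frac{(2r+b)^{1-\alpha}}b\Big(\frac r{\pi(r+b)}\Big)^\alpha .$$

Put $\Gamma(f):=P_{r,\beta}D(f)^{1-\alpha}V(Kf)^\alpha$. By the last assertion of Theorem 4.1, $n^\alpha\Gamma_n(Kf,D(f))\to\Gamma(f)$ for inner $f\in\mathcal U$. Theorem 4.1 and (5.6) then show that $n^\alpha R_n(\mathcal U)$ converges to the supremum of $\Gamma$ over the inner members of $\mathcal U$. This equals the supremum over $\mathcal U$, because $\Gamma(f^\rho)\ge(1-\rho)\Gamma(f)$.

**Theorem 5.2** *If (2.1) holds in addition to the assumptions of Theorem 5.1, then*

$$\lim_{n\to\infty}n^\alpha R_n(\mathcal U)=P_{r,\beta}\,\sup_{f\in\mathcal U}\big(Q-|f|_r^2\big)^{1-\alpha}V(Kf)^\alpha, \tag{5.9}$$

*and $\hat f_n$ attains this limit.*

**Example 5.1** Let $\kappa$ be the beta law with both parameters equal to $\beta$. Then $p(t)=\gamma_0+\gamma_1e^{it}$ with $|\gamma_0|=|\gamma_1|$, and $M_p^*a(x)=\gamma_0a(x)+\gamma_1a(x+1)$. The operator $G_w$ acts as a matrix on each finite set $(x+\mathbb Z)\cap I$. Averaging over $t$ in (5.8) removes the off-diagonal entries of its inverse. So $V(w)$ is the integral over $x\in I$ of the diagonal entry at $x$.

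That entry is the minimum of $\sum_y|a(y)|^2w(y)$, over $y\in(x+\mathbb Z)\cap[0,L+1]$, subject to

$$\gamma_0a(y)+\gamma_1a(y+1)=\mathbf 1_{\{y=x\}},\qquad y\in(x+\mathbb Z)\cap I.$$

The constraints at $y\ne x$ make $|a|$ constant for $y\le x$ and constant for $y\ge x+1$. Minimizing under the remaining constraint, with $w=g+\epsilon$, and letting $\epsilon\downarrow0$, we find

$$V(g)=\frac1{|\gamma_0|^2}\int_I\frac{g_-g_+}{g_-+g_+},\qquad g_-(x)=\sum_{i\le0}g(x+i),\quad g_+(x)=\sum_{i\ge1}g(x+i).$$

The boxcar is the case $\beta=1$. There $|\gamma_0|=1$, $g_-=F$ and $g_+=1-F$. For every $L$, every $r>\frac12$ and every $Q$ for which $D$ is positive somewhere on $\mathcal F$,

$$\lim_{n\to\infty}n^{\frac{2r}{2r+3}}R_n(\mathcal F)=\frac13\sup_{f\in\mathcal F}\Big[(2r+3)\big(Q-|f|_r^2\big)\Big]^{\frac3{2r+3}}\Big[\frac r{\pi(r+3)}\int_IF(1-F)\Big]^{\frac{2r}{2r+3}}. \tag{5.10}$$

The one-sided inverse $f=\sum_{i\ge0}g'(\cdot-i)$ of Hall et al. (2001) corresponds to $a(x+1)=0$ above. It replaces the variance factor $\int_IF(1-F)$ by $\int_IF$. For $f$ symmetric about $L/2$, the former is less than $L/4$ and the latter equals $L/2$.

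**Remark 5.1** The function $\Gamma$ is upper semicontinuous on the compact set $\mathcal F$. Indeed, $D$ is upper semicontinuous, and $f_n\to f$ implies $V(Kf_n)\le V(Kf+\epsilon)$ eventually. So for $\mathcal U=\mathcal F$ the supremum in (5.9) is attained. If instead $\mathcal O$ runs through balls shrinking to some $f\in\mathcal F$ with $D(f)>0$, the right side of (5.9) decreases to $\Gamma(f)$. Under (2.1), $\Gamma(f)$ is thus the local asymptotic minimax constant at $f$.

**Remark 5.2** The interval $I$ is assumed known, and the constant may depend on it. Densities with unbounded support, smoothness $r\le\frac12$, and the Wicksell and forcing-term examples of Hall et al. (2001) are not treated here. The powers of $\log n$ in (5.1) were chosen to keep the proof short, and we make no claim about small samples.
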